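\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Sharp error bounds for truncated Karhunen--Lo\`eve solutions of infinite-dimensional Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Li bounded the distance from a MAP estimator to its projection on $n$ Karhunen--Lo\`eve modes. We bound its distance to the solution of the $n$-mode problem, which is what one computes, without assuming convexity or differentiability. For a fixed prior mean this distance can decay arbitrarily slowly. After an arbitrarily small Gaussian perturbation of the mean we find its exact worst-case order, for every covariance operator, every modulus of continuity of the potential, and a scale of norms. No other distribution of the mean gives a better order.
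\end{abstract}

\section{Introduction}

When the unknown of an inverse problem is a function with a Gaussian prior, its maximum a posteriori (MAP) estimator $u$ is often computed by keeping $n$ terms of the Karhunen--Lo\`eve (K-L) expansion and optimizing over their coefficients. Call the result $\hat u_n$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the prior covariance.

For a nonnegative potential that is Lipschitz on bounded sets, Li~\cite{li} proved that the \emph{projection} of $u$ on these modes has error $O(\sqrt{\lambda_{n+1}})$ in the Cameron--Martin norm and $O(\lambda_{n+1})$ in the norm of the state space $X$. For $\hat u_n$ his argument controls only the objective value. Later work based on $\Gamma$-convergence shows that discretized MAP estimators converge along subsequences, without a rate~\cite{akls,sw}; see~\cite{kat} for convex potentials. The classical rates for nonlinear problems need differentiability, together with a nonsingular linearization~\cite{brr} or a source condition~\cite{ns}. The bounds of~\cite{zahm} concern the posterior measure and not its modes. To our knowledge, no rate for $u-\hat u_n$ is known under Li's hypothesis alone.

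In this note we first give the optimal form of Li's bound, for an arbitrary modulus of continuity. We then show that it implies no rate for $\hat u_n$ at a prescribed prior mean. Our main result, Theorem~\ref{th:main}, gives matching upper and lower bounds for $u-\hat u_n$ when the mean is randomly perturbed. The perturbation may be arbitrarily small. It may also be a draw from the centred prior, as in the randomized MAP method~\cite{wbg}. For Lipschitz potentials and $\lambda_k\asymp k^{-\alpha}$, $\alpha>1$, the orders are as follows.
\begin{center}
\begin{tabular}{lcc}
 & norm of $X$ & Cameron--Martin norm\\ \hline
error of the projection~\cite{li} & $n^{-\alpha}$ & $n^{-\alpha/2}$\\
worst-case root mean square error of $\hat u_n$ & $n^{-\alpha/2}$ & $n^{-\alpha^2/(2\alpha+2)}$
\end{tabular}
\end{center}
We also prove that, under Li's hypothesis, $\|u-\hat u_n\|_X=o(\sqrt{\lambda_{n+1}})$ for almost every mean, and that no faster rate holds for all such potentials.

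The stabilization of nonconvex minimizers by random perturbations is a known idea~\cite{kp,sn}; see also~\cite{ota} on near-maximizers of Gaussian processes. Our upper bounds adapt two known tools: an integration by parts for differences of convex functions~\cite{ccm,dm}, and the Alexandrov--Bakelman--Pucci (ABP) method of sliding paraboloids~\cite{cc,savin}. The contribution here is the rate for the K-L method and the proof that it is optimal.

\section{Problem setup}

Let $X$ be a real, separable, infinite-dimensional Hilbert space with norm $\|\cdot\|$. The prior is $\mathcal N(m,Q)$, where $Q$ is of trace class and has an orthonormal eigenbasis $(e_k)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write the likelihood as $\exp(-\Phi/2)$. Following~\cite{dlsv,li}, a MAP estimator is a point $u=m+Q^{1/2}x$, where $x$ solves
\begin{equation}\label{full}
V(m)=\min_{x\in X}J_m(x),\qquad J_m(x)=\Phi(m+Q^{1/2}x)+\|x\|^2 .
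\end{equation}
The setting of~\cite{li} is $m=0$. Let $P_n$ be the orthogonal projection on $X_n=\operatorname{span}(e_1,\dots,e_n)$, with $P_0=0$. The K-L method returns $\hat u_n=m+Q^{1/2}\hat x_n$, where $\hat x_n$ solves
\begin{equation}\label{trunc}
V_n(m)=\min_{x\in X_n}J_m(x).
\end{equation}
Solutions are always global minimizers.

Fix weights $b_1\ge b_2\ge\dots>0$ and put $\|x\|_b^2=\sum_k b_k\ip{x}{e_k}^2$. For $b_k=\lambda_k$ we have $\|x-\hat x_n\|_b=\|u-\hat u_n\|$, while $b_k=1$ gives the Cameron--Martin norm of $u-\hat u_n$. Solutions need not be unique, so we write $D_n^+(\Phi,m)$ and $D_n^-(\Phi,m)$ for the supremum and the infimum of $\|x-\hat x_n\|_b^2$ over all pairs of solutions.

Let $\kappa\not\equiv0$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\kappa(0)=0$. Let $\F_\kappa$ be the class of $\Phi:X\to[0,\infty)$ with $|\Phi(v)-\Phi(v')|\le\kappa(\|v-v'\|)$ for all $v,v'$. Li's local hypothesis is reduced to this one in Corollary~\ref{co:local}. Define
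\begin{equation}\label{rn}
r_n=\inf_{h>0}\frac{h^2+\kappa(\sqrt{\lambda_{n+1}}\,h)}{2h},\qquad n\ge0 .
\end{equation}
These numbers are positive, nonincreasing and tend to zero. If $\kappa(t)=Lt$ then $r_n=\frac L2\sqrt{\lambda_{n+1}}$. If $\kappa(t)=Lt^s$ with $0<s\le1$, then $r_n^2\asymp\lambda_{n+1}^{s/(2-s)}$. We shall use
\begin{equation}\label{kap}
\min(r_nh,\,r_n^2)\le\kappa(\sqrt{\lambda_{n+1}}\,h)\le r_n^2+h^2,\qquad h\ge0 .
\end{equation}
The left inequality follows from \eqref{rn} for $h\le r_n$, and then from monotonicity. For the right one, take $a>0$ and $t=\kappa(\sqrt{\lambda_{n+1}}\,a)$. By concavity and monotonicity,
\[
\kappa(\sqrt{\lambda_{n+1}}\,h)-h^2\le\max\Big(t,\frac{th}{a}-h^2\Big)\le\max\Big(t,\frac{t^2}{4a^2}\Big)\le\Big(\frac{a^2+t}{2a}\Big)^2,
\]
and we take the infimum over $a$.

The rate in our main theorem is
\begin{equation}\label{rate}
R_n=r_n^2\sum_{k=1}^{N_n}b_k,\qquad N_n=\max\{N\ge1:\ Nr_n^2\le r_{N-1}^2\},\qquad n\ge1 .
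\end{equation}
Note that $1\le N_n\le n$ and $N_n\to\infty$. In the Lipschitz case $N_n=\max\{N:N\lambda_{n+1}\le\lambda_N\}$. For $\lambda_k\asymp k^{-\alpha}$ this is of order $n^{\alpha/(\alpha+1)}$, and $\sqrt{R_n}$ gives the last row of the table above.

\section{Karhunen--Lo\`eve representation}

We begin with the projection error. The proof refines the comparison argument of~\cite{li}. The last assertion is a nonsmooth form of the usual source condition for Tikhonov minimizers.

\begin{proposition}\label{pr:proj}
Let $\Phi\in\F_\kappa$ and $m\in X$. Problems \eqref{full} and \eqref{trunc} have solutions, $0\le V_n(m)-V(m)\le r_n^2$, and every solution $x$ of either problem satisfies
\begin{equation}\label{tail}
\|x-P_Nx\|\le r_N\qquad\text{for all }N\ge0 .
\end{equation}
For each $N$, equality holds for some $\Phi\in\F_\kappa$ and some solution of \eqref{full}. If $\kappa(t)=Lt$ and $x$ solves \eqref{full}, then $\sum_k\ip{x}{e_k}^2/\lambda_k\le L^2/4$, and
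\begin{equation}\label{littleo}
\|x-P_nx\|^2,\quad \|Q^{1/2}(x-P_nx)\|,\quad V_n(m)-V(m)\qquad\text{are all }o(\lambda_{n+1}).
\end{equation}
\end{proposition}

\begin{proof}
The functional $J_m$ is coercive, and it is weakly sequentially lower semicontinuous because $Q^{1/2}$ is compact. Hence solutions exist. Let $\tau=x-P_Nx$ and suppose $a=\|\tau\|>0$. For $h>0$ the point $x-h\tau/a$ is admissible in the problem that $x$ solves. Thus $2ah-h^2\le\kappa(\sqrt{\lambda_{N+1}}\,h)$, which gives \eqref{tail}. If $x$ solves \eqref{full} and $N=n$, then \eqref{kap} yields
\[
V_n(m)-V(m)\le J_m(P_nx)-J_m(x)\le\kappa(\sqrt{\lambda_{n+1}}\,a)-a^2\le r_n^2 .
\]

For equality, take $\Phi(v)=\kappa(\|v-m-r_NQ^{1/2}e_{N+1}\|)$, which is in $\F_\kappa$ since $\kappa$ is subadditive. Given $x'$, put $h=|\ip{x'}{e_{N+1}}-r_N|$. By \eqref{rn},
\[
J_m(x')\ge 2r_Nh-h^2+(r_N-h)^2=r_N^2=J_m(r_Ne_{N+1}).
\]

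Finally let $\kappa(t)=Lt$ and $g=Q^{-1}P_Nx$. Letting $t\downarrow0$ in $J_m(x)\le J_m(x-tg)$ gives $2\ip xg\le L\|Q^{1/2}g\|$. Both $\ip xg$ and $\|Q^{1/2}g\|^2$ equal $\sum_{k\le N}\ip{x}{e_k}^2/\lambda_k$, so this sum is at most $L^2/4$. The tails of the series tend to zero, and $V_n(m)-V(m)\le L\|Q^{1/2}(x-P_nx)\|$. This proves \eqref{littleo}.
\end{proof}

By \eqref{tail}, all solutions lie in one compact set $\mathcal K$. If $m_j\to m$, every cluster point of solutions for $m_j$ is a solution for $m$. So $D_n^\pm(\Phi,\cdot)$ are semicontinuous, and hence measurable. The same holds for $d_{n,k}(m)$, the maximum of $\ip{x-\hat x_n}{e_k}^2$ over all pairs of solutions.

For a prescribed mean, the projection cannot be replaced by $\hat x_n$ at any rate.

\begin{proposition}\label{pr:slow}
Let $m=0$, $0<a_n\le\frac12$ and $a_n\to0$. There is a $\Phi\ge0$, Lipschitz on bounded sets, for which \eqref{full} and \eqref{trunc} have unique solutions and $|\ip{x-\hat x_n}{e_1}|>a_n$ for all $n\ge1$.
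\end{proposition}

\begin{proof}
Let $g=\sum_{k\ge2}2^{-k}e_k$ and $\epsilon_n=\|(I-P_n)Q^{1/2}g\|^2>0$. Let $\phi$ be even, with $\phi'(t)=\sum_{j\ge1}c_j(t-2^{-j})_+$ for $t\ge0$. Here $0<c_j\le2^{-j}$ is chosen so that $c_j\le 2^{-j}\epsilon_n$ for the finitely many $n$ with $a_n>2^{-j}$. Then $\phi$ is strictly convex and $\phi'(a_n)<\epsilon_n$. With $t=\ip{v}{e_1}/\sqrt{\lambda_1}$, put
\[
\Phi_0(v)=\phi(t)-t^2-2(1-t)\ip gv+(1-t)^2\ip{Qg}{g}.
\]
For this potential $J_0(x)=\phi(t)+\|x-P_1x-(1-t)Q^{1/2}g\|^2$, where $t=\ip{x}{e_1}$. Its unique minimizer on $X$ has $t=0$. Its unique minimizer on $X_n$ has the value of $t$ that minimizes $\phi(t)+(1-t)^2\epsilon_n$, and this value lies in $(a_n,1)$. These minimizers form a bounded set. So for large $T$ the potential $\Phi=\max(\Phi_0+T,0)$ has the same minimizers.
\end{proof}

We therefore let the mean vary. The next lemma shows that a random shift along one mode controls the error in that mode. Its integration by parts is a weighted form of the one behind \cite[Theorem 3.5]{ccm} and \cite[Lemma 5.1]{dm}.

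\begin{lemma}\label{lm:one}
Let $\Phi\in\F_\kappa$, $m'\in X$, $k\le n$ and $m(t)=m'+t\sqrt{\lambda_k}\,e_k$. If $\varphi$ is the density of $\mathcal N(0,\sigma^2)$, then
\[
\int d_{n,k}(m(t))\,\varphi(t)\,dt\le\Big(\frac12+\frac{r_0}{\sigma}\Big)r_n^2 .
\]
\end{lemma}

\begin{proof}
Put $f(t)=\frac12(t^2-V(m(t)))$. We have $J_{m(t+h)}(x-he_k)=J_{m(t)}(x)-2h\ip{x}{e_k}+h^2$. So every solution $x$ of \eqref{full} at $m(t)$ satisfies
\[
f(t+h)\ge f(t)+h\,(t+\ip{x}{e_k})\qquad\text{for all }h\in\R .
\]
Hence $f$ is convex. Outside a countable set of $t$, all solutions have the same $k$th coefficient $\xi(t)$, and $f'(t)=t+\xi(t)$. Since $e_k\in X_n$, the same holds for $\hat f(t)=\frac12(t^2-V_n(m(t)))$ and the $k$th coefficient $\hat\xi(t)$ of the solutions of \eqref{trunc}.

Let $W=f-\hat f-r_n^2/4$. Proposition~\ref{pr:proj} gives $|W|\le r_n^2/4$ and $|\xi|,|\hat\xi|\le r_0$. Also $W'=\xi-\hat\xi$ almost everywhere. As $\int|\varphi'|\le1/\sigma$, the positive measure $df'$ satisfies
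\[
\int\varphi\,df'=-\int(t+\xi)\varphi'\,dt\le1+r_0/\sigma,
\]
and the same bound holds for $d\hat f'$. Since $W$ and $W'$ are bounded, integration by parts leaves no boundary terms, and
\[
\int (W')^2\varphi\,dt=-\int W\varphi\,(df'-d\hat f')-\int WW'\varphi'\,dt
\le\frac{r_n^2}{4}\Big(2+\frac{2r_0}{\sigma}+\frac{2r_0}{\sigma}\Big).\qedhere
\]
\end{proof}

For the lower bound we build a potential with two families of wells in the first $N_n$ modes. A single discarded mode then decides which family contains the minimizer.

\begin{lemma}\label{lm:wells}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge1$, $\emptyset\ne A\subset\{1,\dots,N_n\}$ and $0<\epsilon\le1$. There is a random potential $\Psi\in\F_{4\epsilon\kappa}$, bounded by $\epsilon^2r_0^2$ and depending only on the coordinates in $A\cup\{n+1\}$, such that for every $m\in X$
\[
D_n^-(\Psi,m)\ge\frac{\epsilon^2r_n^2}{4}\sum_{k\in A}b_k
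\]
on an event $\Omega_m$ of probability at least $c_0$. The indicator of $\Omega_m$ is jointly measurable in $m$ and the outcome.
\end{lemma}

\begin{proof}
Put $M=|A|$, $S=\sum_{k\in A}b_k$, $\ell=\epsilon r_n$ and $\rho=\ell\sqrt M$. By \eqref{rate}, $\rho\le\epsilon r_{N_n-1}$. Let $\Lambda_0,\Lambda_1$ be homogeneous Poisson processes in $\R^A$, each with one expected point in a ball of radius $\rho$. Let $\Lambda_2=\ell(\mathbb Z+U)$ with $U$ uniform on $[0,1]$. Take the three independent. For $v\in X$ write
\[
z(v)=\big(\ip{v}{e_k}/\sqrt{\lambda_k}\big)_{k\in A},\qquad w(v)=\ip{v}{e_{n+1}}/\sqrt{\lambda_{n+1}},
\]
and, with Euclidean distances, define
\begin{equation}\label{psi}
\Psi=\min\big\{\rho^2,\ \ 2\rho\dist(z,\Lambda_0),\ \ 2\rho\dist(z,\Lambda_1)+2\ell\dist(w,\Lambda_2)\big\}.
\end{equation}
Changing first $z$ and then $w$, we get
\[
|\Psi(v)-\Psi(v')|\le\min(2\rho|z-z'|,\rho^2)+\min(2\ell|w-w'|,\ell^2).
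\]
Both $\sqrt{\lambda_{N_n}}|z-z'|$ and $\sqrt{\lambda_{n+1}}|w-w'|$ are at most $\|v-v'\|$. By \eqref{kap} with indices $N_n-1$ and $n$, each term is at most $2\epsilon\kappa(\|v-v'\|)$. Thus $\Psi\in\F_{4\epsilon\kappa}$.

\emph{The event.} Fix $m$. Let $p_i$ be the point of $\Lambda_i$ nearest to $z(m)$, $i=0,1$, which is almost surely unique. Define $Y_i$, $\theta_i$ and $\Delta$ by
\[
|p_i-z(m)|^2=\rho^2-\ell^2Y_i,\qquad\theta_i=\frac{p_i-z(m)}{|p_i-z(m)|},\qquad\Delta=\dist(w(m),\Lambda_2).
\]
We use $\|\cdot\|_b$ and its inner product also on $\R^A$. Let $\Omega_m$ be the event that $p_0,p_1$ are unique and
\[
0<Y_0<\tfrac14,\quad \tfrac14<Y_1-Y_0<\tfrac12,\quad \Delta\ge\tfrac\ell4,\quad
\|\theta_0\|_b^2\ge\tfrac{S}{3M},\quad\ip{\theta_0}{\theta_1}_b\le0 .
\]
These conditions are jointly measurable. The variables $Y_0,Y_1,\theta_0,\theta_1,\Delta$ are independent, the $\theta_i$ are uniform on the sphere, and $\Delta$ is uniform on $[0,\ell/2]$.

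For $y<M$ we have $\Prob(Y_i<y)=\exp(-(1-y/M)^{M/2})$. On $[0,\frac34]$ Bernoulli's inequality gives $(1-y/M)^{M/2}\ge\frac12$, so the density of $Y_i$ there is at least $1/(4e)$. The first two conditions therefore hold with probability at least $1/(256e^2)$. The variable $\|\theta_0\|_b^2$ has mean $S/M$. Its second moment is at most $3(S/M)^2$, because each coordinate of $\theta_0$ has fourth moment $3/(M(M+2))$. By the Paley--Zygmund inequality the fourth condition has probability at least $4/27$. The third has probability $\frac12$, and the fifth has probability at least $\frac12$ given $\theta_0$. Hence $\Prob(\Omega_m)\ge c_0:=1/(6912e^2)$.

\emph{The minimizers.} Suppose $\Lambda$ is closed and $a=\dist(\zeta,\Lambda)\le c$. For any point $z$, with $t=\dist(z,\Lambda)$,
\[
2ct+|z-\zeta|^2\ge2ct+(a-t)^2\ge a^2+t^2 .
\]
So the left side has minimum $a^2$ over $z$, attained exactly at the points of $\Lambda$ nearest to $\zeta$.

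With $v=m+Q^{1/2}x$, the functional $J_m(x)$ is $\Psi+|z-z(m)|^2+|w-w(m)|^2$ plus the squares of the other coefficients of $x$. In \eqref{trunc}, $z$ is free and $w=w(m)$. On $\Omega_m$ we minimize the three branches of \eqref{psi} separately, using the preceding observation with $c=\rho$ and $c=\ell$. The first gives $\rho^2$. The second gives $\rho^2-\ell^2Y_0<\rho^2$, and only at $z=p_0$. The third is minimized only at $z=p_1$, with value
\[
\rho^2-\ell^2Y_1+\Delta^2\ \text{ in \eqref{full}},\qquad \rho^2-\ell^2Y_1+2\ell\Delta\ \text{ in \eqref{trunc}}.
\]
On $\Omega_m$ we have $\Delta^2<\ell^2(Y_1-Y_0)<2\ell\Delta$. So every solution of \eqref{full} has $z=p_1$, and every solution of \eqref{trunc} has $z=p_0$. Therefore
\[
D_n^-(\Psi,m)\ge\|p_1-p_0\|_b^2\ge\|p_0-z(m)\|_b^2\ge\frac34M\ell^2\cdot\frac{S}{3M}=\frac{\ell^2S}{4}.\qedhere
\]
\end{proof}

We can now state the main result. Its upper bound holds for the worst choice of solutions, and its lower bounds hold for the best choice.

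\begin{theorem}\label{th:main}
Let $R_n$ and $N_n$ be given by \eqref{rate}.
\begin{enumerate}
\item[(i)] Let $n\ge1$, $m_0\in X$, $\sigma>0$ and $N_n\le K\le\infty$. Let $m=m_0+\sigma\sum_{k=1}^K\sqrt{\lambda_k}\,\eta_ke_k$, with independent standard normal $\eta_k$. Then every $\Phi\in\F_\kappa$ satisfies
\[
\E\,D_n^+(\Phi,m)\le\Big(9+\frac{r_0}{\sigma}\Big)R_n .
\]
\item[(ii)] For every Borel probability measure $\nu$ on $X$ and every $n\ge1$, there is a $\Phi\in\F_\kappa$ with
\[
\nu\{m:\ D_n^-(\Phi,m)\ge R_n/64\}\ge c_0 .
\]
\item[(iii)] For every such $\nu$ and every positive sequence $a_n\to0$, there is a single $\Phi\in\F_\kappa$ with
\[
\limsup_{n\to\infty}\frac{D_n^-(\Phi,m)}{a_nR_n}=\infty\qquad\text{for $\nu$-almost every }m .
\]
\end{enumerate}
In particular, in the setting of (i), $\sup_{\Phi\in\F_\kappa}\E\,D_n^\pm(\Phi,m)\asymp R_n$, with constants depending only on $r_0/\sigma$.
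\end{theorem}

\begin{proof}
(i) Let $N=N_n$. By \eqref{tail},
\[
D_n^+(\Phi,m)\le\sum_{k\le N}b_k\,d_{n,k}(m)+4b_{N+1}r_N^2 .
\]
Apply Lemma~\ref{lm:one} to the $k$th term, conditionally on $(\eta_j)_{j\ne k}$. The sum then has expectation at most $(\frac12+r_0/\sigma)R_n$. By the maximality of $N$ we have $r_N^2<(N+1)r_n^2$, so the last term is at most $8Nb_{N+1}r_n^2\le8R_n$.

(ii) Apply Lemma~\ref{lm:wells} with $A=\{1,\dots,N_n\}$ and $\epsilon=\frac14$. By Fubini's theorem, $\nu\{m:\Omega_m\text{ occurs}\}$ has expectation at least $c_0$. So it is at least $c_0$ for some realization of $\Psi$.

(iii) Put $\epsilon_j=2^{-j-2}$ and $n_0=0$. Choose $n_1<n_2<\cdots$ successively so that $A_j=\{n_{j-1}+2,\dots,N_{n_j}\}$ is nonempty and
\[
\frac{\epsilon_j^2}{4}\sum_{k\in A_j}b_k\ge j\,a_{n_j}\sum_{k\le N_{n_j}}b_k .
\]
This is possible because $a_n\to0$, while the ratio of the left sum to the right sum is eventually positive and nondecreasing in $n_j$. Take independent potentials $\Psi_j$ from Lemma~\ref{lm:wells}, with parameters $(n_j,A_j,\epsilon_j)$. The series $\Phi=\sum_{j\ge1}\Psi_j$ converges uniformly, and $\Phi\in\F_\kappa$ since $\sum_j4\epsilon_j=1$.

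The index sets $A_j\cup\{n_j+1\}$ are disjoint. So the component on the $j$th set of a solution of \eqref{full} or \eqref{trunc} solves the same problem for $\Psi_j$. Thus
\[
D_{n_j}^-(\Phi,m)\ge D_{n_j}^-(\Psi_j,m)\ge j\,a_{n_j}R_{n_j}
\]
on the event that the lemma attaches to $\Psi_j$ and $m$. For fixed $m$ these events are independent, and each has probability at least $c_0$. By the second Borel--Cantelli lemma, infinitely many occur almost surely. By Fubini's theorem, almost every realization of $\Phi$ has the required property.
\end{proof}

In Li's theorem one constant serves for all $n$. The same is true here for almost every mean, when the weights are summable. This covers the norm of $X$, for which $\sum_kb_k=\tr Q$.

\begin{theorem}\label{th:as}
Let $\Phi\in\F_\kappa$, $\beta=\sum_kb_k<\infty$, $m\sim\mathcal N(m_0,\sigma^2Q)$ and $0<\delta\le\frac12$. Put $C_\delta=\beta(1+2r_0/\sigma)^2/\delta$. With probability at least $1-\delta$, problem \eqref{full} has a unique solution $x$,
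\begin{equation}\label{growth}
\|x'-x\|_b^2\le C_\delta\,\big(J_m(x')-J_m(x)\big)\qquad\text{for all }x'\in X,
\end{equation}
and $D_n^+(\Phi,m)\le C_\delta\,r_n^2$ for all $n\ge1$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:proj} it suffices to find an $x$ satisfying \eqref{growth}. Define $Be_k=(b_k/C_\delta)e_k$ and $B_N=P_NB$, so that $\|B\|\le\tr B\le\frac12$. Let $\mathcal G_N$ be the set of $m$ for which some $x$ satisfies
\[
J_m(x')\ge J_m(x)+\ip{B_N(x'-x)}{x'-x}\qquad\text{for all }x'\in X .
\]
Such an $x$ lies in the compact set $\mathcal K$. Taking cluster points, we see that the decreasing sets $\mathcal G_N$ are closed and that \eqref{growth} holds on their intersection. It remains to show that $\Prob(m\in\mathcal G_N)\ge1-\delta$ for each $N$. We use the ABP method.

Write $m=m'+Q^{1/2}\omega$, where $\omega\in X_N$ has the density $\varphi_N$ of $\mathcal N(0,\sigma^2I)$ and is independent of $m'$. Fix $m'$ and let $\Gamma=\{\omega:m'+Q^{1/2}\omega\in\mathcal G_N\}$. For $v\in X_N$ choose a minimizer $z_v\in X$ of
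\[
H_v(z)=\Phi(m'+Q^{1/2}z)+\ip{(I-B_N)(z-v)}{z-v};
\]
it exists as in Proposition~\ref{pr:proj}. Put $\omega_v=v+B_N(z_v-v)$. Expanding the squares shows that
\[
J_{m'+Q^{1/2}\omega_v}(z-\omega_v)-H_v(z)-\ip{B_N(z-z_v)}{z-z_v}
\]
does not depend on $z$. Hence $\omega_v\in\Gamma$.

Let $a=\|z_v-v\|$. From $H_v(z_v)\le H_v(v)$, concavity and \eqref{kap} we get
\[
a^2/2\le\kappa(\sqrt{\lambda_1}\,a)\le4\kappa(\sqrt{\lambda_1}\,a/4)\le4r_0^2+a^2/4 .
\]
So $a\le4r_0$. Since $\|B\|^2\le\frac12\tr B$, it follows that
\[
\varphi_N(\omega_v)\ge g(v):=\varphi_N(v)\exp\Big(-\frac{4r_0\|B_Nv\|+4r_0^2\tr B}{\sigma^2}\Big).
\]

Next let $v,v'\in X_N$ and $q=(I-B_N)(v-v')$. Adding $H_v(z_v)\le H_v(z_{v'})$ and $H_{v'}(z_{v'})\le H_{v'}(z_v)$ gives $\ip{z_v-z_{v'}}{q}\ge0$. In the inner product $[y,y']=\ip{B_N^{-1}y}{y'}$ on $X_N$ we therefore have
\[
[\omega_v-\omega_{v'},q]=[q,q]+\ip{z_v-z_{v'}}{q}\ge[q,q].
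\]
Thus $\omega_v\mapsto(I-B_N)v$ is well defined and nonexpansive for a Euclidean norm, so it does not increase outer Lebesgue measure. For every $t>0$ this gives
\[
\det(I-B_N)\,|\{g>t\}|\le|\Gamma\cap\{\varphi_N>t\}| .
\]
Integrate in $t$, and use $\det(I-B_N)\ge1-\tr B$, $e^{-s}\ge1-s$ and $\int\|B_Nv\|\varphi_N(v)\,dv\le\sigma\tr B$. We obtain
\[
\int_\Gamma\varphi_N\ge(1-\tr B)\Big(1-\Big(\frac{4r_0}{\sigma}+\frac{4r_0^2}{\sigma^2}\Big)\tr B\Big)\ge1-\Big(1+\frac{2r_0}{\sigma}\Big)^2\tr B=1-\delta .\qedhere
\]
\end{proof}

We now return to the hypothesis of~\cite{li}. The last part of the next corollary shows that the gap between the two rows of the table disappears for smooth potentials and almost every mean.

\begin{corollary}\label{co:local}
Let $\Phi\ge0$ be Lipschitz on bounded sets, let $m\sim\mathcal N(m_0,\sigma^2Q)$, and let $N_n=\max\{N:N\lambda_{n+1}\le\lambda_N\}$. For every $s>0$,
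\[
\E\big[D_n^+(\Phi,m)\,\mathbf 1_{\|m\|\le s}\big]=O\Big(\lambda_{n+1}\sum_{k\le N_n}b_k\Big).
\]
Almost surely the MAP estimator is unique and, for every choice of the $\hat x_n$,
\[
\|u-\hat u_n\|=o\big(\sqrt{\lambda_{n+1}}\big),\qquad
\|x-\hat x_n\|=O\big(\sqrt{N_n\lambda_{n+1}}\,\log(N_n+1)\big).
\]
If $\Phi$ also has a gradient that is Lipschitz on bounded sets, then almost surely $\|u-\hat u_n\|=o(\lambda_{n+1})$ and $\|x-\hat x_n\|=o(\sqrt{\lambda_{n+1}})$.
\end{corollary}

\begin{proof}
It suffices to work on the event $\|m\|\le s$, for each integer $s$. Let $T=\sup_{\|v\|\le s}\Phi(v)$, and let $\pi$ be the metric projection on the closed ball of radius $s+\sqrt{2\lambda_1T}$ about $0$. Then $\Phi\circ\pi$ is globally Lipschitz. The functionals $J_m$ for $\Phi$ and for $\Phi\circ\pi$ agree when $\|x\|^2\le2T$, and both exceed $J_m(0)$ when $\|x\|^2>T$. So they have the same solutions, and the preceding results apply.

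The first estimate is Theorem~\ref{th:main}(i). Letting $\delta\to0$ in Theorem~\ref{th:as}, we find that \eqref{growth} holds almost surely with a finite constant, for $\|x'\|^2\le2T$. With $b_k=\lambda_k$ and \eqref{littleo}, this gives uniqueness and the bound on $\|u-\hat u_n\|$. With $b_k=1/(k\log^2(k+1))$ and $N=N_n$, the bound on $\|x-\hat x_n\|$ follows from
\[
\|x-\hat x_n\|^2\le b_N^{-1}\|x-\hat x_n\|_b^2+4r_N^2,\qquad r_N^2\le2Nr_n^2 .
\]

In the smooth case put $\tau=x-P_nx$ and $h=\hat x_n-P_nx$, and let $C$ denote constants independent of $n$. We have $\|x+h\|^2=\|\hat x_n\|^2+\|\tau\|^2\le2T$ and $J_m(P_nx+h)\le J_m(P_nx)$. So \eqref{growth} gives
\[
\|Q^{1/2}h\|^2\le C\big[J_m(x+h)-J_m(x)-J_m(P_nx+h)+J_m(P_nx)\big]\le C\|Q^{1/2}h\|\,\|Q^{1/2}\tau\| .
\]
In the last step the quadratic terms cancel because $\ip{h}{\tau}=0$, leaving a mixed second difference of $\Phi$. Hence $\|u-\hat u_n\|\le C\|Q^{1/2}\tau\|=o(\lambda_{n+1})$. The first-order conditions give $2h=P_nQ^{1/2}(\nabla\Phi(u)-\nabla\Phi(\hat u_n))$, so $\|h\|=o(\lambda_{n+1})$. Now \eqref{littleo} completes the proof.
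\end{proof}

By Theorem~\ref{th:main}(iii), the rate $o(\sqrt{\lambda_{n+1}})$ for $\|u-\hat u_n\|$ cannot be replaced by $O(a_n\sqrt{\lambda_{n+1}})$ for any sequence $a_n\to0$ that is independent of $\Phi$.

One may also ask what survives when the mean is left unperturbed. For a least-squares potential, the fitted observations still converge at this rate for almost all data.

\begin{corollary}
Fix $m\in X$. Let $\Phi(v)=|G(v)-y|^2$, where $G:X\to\R^d$ is Lipschitz on bounded sets. For Lebesgue-almost every $y$ and every choice of solutions, $|G(u)-G(\hat u_n)|=o(\sqrt{\lambda_{n+1}})$.
\end{corollary}

\begin{proof}
Let $F(y)$ be the minimum in \eqref{full}. The function $F(y)-|y|^2$ is finite and is an infimum of affine functions, so it is concave. By Alexandrov's theorem~\cite[Section 6.4]{eg}, a finite concave function on $\R^d$ has a second-order Taylor expansion at almost every point. At such a point $y$, for some $C$ and all $|h|\le1$,
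\[
F(y+h)\ge F(y)+\nabla F(y)\cdot h-C|h|^2 .
\]
Suppose $J_m(x')\le F(y)+\gamma$ with $0<\gamma\le1$, and let $u'=m+Q^{1/2}x'$. Then
\[
F(y+h)\le F(y)+\gamma+2(y-G(u'))\cdot h+|h|^2 .
\]
Comparing the two bounds over $|h|=\sqrt\gamma$ gives $|\nabla F(y)-2(y-G(u'))|\le(C+2)\sqrt\gamma$. Apply this to $x$ and to $\hat x_n$. By \eqref{littleo} and the localization in the previous proof, we may take $\gamma=o(\lambda_{n+1})$.
\end{proof}

\section{Concluding remarks}

The largest possible projection error over $\F_\kappa$ is exactly $r_n$. With a randomly perturbed mean, the worst-case mean square error of the computed K-L solution has order $r_n^2\sum_{k\le N_n}b_k$. Both quantities are determined in advance by the prior spectrum, the norm and the modulus of continuity. Proposition~\ref{pr:slow} shows that exceptional means must be excluded. The results concern global minimizers and do not address the cost of finding them. We have not determined the best dependence of the constants on $\sigma$, nor whether the logarithm in the almost sure bound of Corollary~\ref{co:local} is needed.

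\end{document}
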